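# Tensor Trains Beyond Decomposable Circuits: Nearly Optimal and Average-Case Lower Bounds in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor trains with entries in $\{-1,0,1\}$ represent Boolean functions and support the polytime operations of ordered binary decision diagrams (OBDDs). Onaka, Nakamura, Nishino, and Yasuda proved that they are more succinct than OBDDs. We extend their lower bound from OBDDs to all circuits in decomposable negation normal form (DNNF), with a nearly optimal dependence on the rank.

A rank-$r$ tensor train on $n$ variables always has a DNNF of size $O(n2^r)$. For every fixed $\varepsilon\in(0,1)$, we construct tensor trains of rank at most $r$ and size polynomial in $r$ such that both the function and its negation need DNNFs of size $2^{r^{1-\varepsilon}}$. Deterministic DNNFs of that size agree with the function on at most a $1/2+2^{-r^{1-\varepsilon}}$ fraction of the inputs. If up to $2^{r^\varepsilon}$ variables are allowed, the lower bound for exact compilation becomes $2^{\Omega_\varepsilon(r)}$.

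## Introduction

The knowledge compilation map (Darwiche and Marquis 2002) compares representations of Boolean functions by their size and by the operations they support. Most of its tractable languages are subsets of DNNF. These include OBDDs, free BDDs, and deterministic DNNFs (d-DNNFs), as well as the later sentential decision diagrams (SDDs).

Onaka et al. (2025) added a language of a different kind. A tensor train evaluates a function by multiplying one matrix per variable, and negative entries allow cancellation. Their main theorem states that $\mathrm{TT}_<$, the language of tensor trains with variable order $<$, is more succinct than $\mathrm{OBDD}_<$. Their separating function is the hidden weighted bit function, which has small SDDs (Bova 2016). They left the comparison with stronger languages open.

Later work gives quasipolynomial gaps by negating an unambiguous automaton or a structured d-DNNF (de Colnet and Szeider 2026; Arenas et al. 2026). In these examples, either the function or its negation has a small d-DNNF.

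Our contribution has two parts. First, we nearly determine the cost of compiling a rank-$r$ tensor train into DNNF. The elementary conversion to an OBDD costs $2^r$ per variable. We show that size $2^{r^{1-\varepsilon}}$ can be necessary with polynomially many variables, and $2^{\Omega_\varepsilon(r)}$ with at most $2^{r^\varepsilon}$ variables. Second, our polynomial-size examples are hard on average. A small DNNF that implies the function, or its negation, has exponentially small density. A small d-DNNF predicts the function barely better than a coin toss.

## Related Works

Göös, Kiefer, and Yuan (2022) proved a quasipolynomial lower bound for complementing unambiguous automata, and asked whether multiparty arguments could give more. Vinall-Smeeth (2024) obtained an analogous bound for structured d-DNNF. De Colnet and Szeider (2026) used it to separate tree tensor networks quasipolynomially from structured d-DNNF.

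The closest work is that of Arenas et al. (2026). They give structured d-DNNFs of size $O(n)$ whose negations need general DNNFs of size $n^{\Omega(\log n)}$, and a corresponding result for unambiguous automata. They also prove an exponential bound for negating an unstructured d-DNNF. That circuit combines three variable orders and does not supply a small tensor train.

Kiefer and Widdershoven (2021) study weighted automata with values in $\{0,1\}$ and announce an exponential advantage over nondeterministic automata. Their comparison concerns words of unbounded length read in one order, and we know of no DNNF lower bound that follows from it. The advantage of negative weights for real-valued tensors is studied by Glasser et al. (2019). Lower bounds for approximation by d-DNNF were proved by de Colnet and Mengel (2020).

Several of our tools are borrowed.

- Our basic gate is the four-bit function of Ambainis (2006), which is the CHSH expression when written with signs.
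- Our programs compute block-multilinear polynomials, as studied by Aaronson and Ambainis (2015).
- Exchanging parts of proof trees underlies the rectangle method of Bova et al. (2016).
- We cut proof trees at critical vertices, as in tree contraction (Gazit, Miller, and Teng 1988).
- Arenas et al. (2026) also substitute a pseudorandom linear map to handle arbitrary variable partitions. Our map is due to Alon et al. (1992).

## Preliminaries

Logarithms have base two. Probabilities refer to uniform inputs unless a distribution is named. A Boolean function is *balanced* if it equals $1$ with probability $1/2$.

**Tensor train:** A tensor train for $f:\{0,1\}^n\to\{0,1\}$ with order $x_1<\dots<x_n$ is an identity
$$f(x)=\mathcal A_1(x_1)\mathcal A_2(x_2)\cdots\mathcal A_n(x_n),$$
where $\mathcal A_i(0)$ and $\mathcal A_i(1)$ are $r_i\times r_{i+1}$ matrices and $r_1=r_{n+1}=1$. Its *rank* is $r=\max_i r_i$. Its *size* is its number of entries, which is at most $2nr^2$. Following Onaka et al., $\mathrm{TT}_<$ requires all matrices to be *ternary*, with entries in $\{-1,0,1\}$.

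**DNNF:** A DNNF is an $\{\wedge,\vee\}$-circuit over literals and constants in which the children of each $\wedge$-gate mention disjoint sets of variables. It is *deterministic* if the children of each $\vee$-gate have pairwise disjoint sets of models. Its size is its number of edges. We write $\mathrm{var}(u)$ for the variables below a gate $u$.

Call a DNNF *normal* if it has fan-in two and no constants, the children of each $\vee$-gate mention the same variables, and the root mentions all $n$ variables. Standard smoothing turns a satisfiable DNNF of size at most $S$, where $S\ge1$, into a normal one with $O(nS)$ gates. It preserves determinism.

A *proof tree* of a normal DNNF starts at the root and keeps both children of each $\wedge$-gate and one child of each $\vee$-gate. Its leaves mention every variable once, so they spell a model. Every model has a proof tree, and this tree is unique if the circuit is deterministic.

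**Nondeterministic OBDD:** This is a graph with layers $0,\dots,n$, in which each edge into layer $i$ is labeled by a value of $x_i$. An input is accepted if it is consistent with a path from the start node to an accepting node. The *width* is the largest size of a layer.

**Certificate:** A set $J$ of variables is a *certificate* for $F$ at $z$ if $F$ is constant on the inputs that agree with $z$ on $J$. Let $C(F,z)$ be the least size of such a set. We use the following observation repeatedly.

> $(\star)$ Let $F=G(P_1,\dots,P_m)$, where the $P_i$ have disjoint variables, and let $J$ be a certificate for $F$ at $z$. The indices $i$ for which $J$ contains a certificate for $P_i$ at $z$ form a certificate for $G$ at $(P_1(z),\dots,P_m(z))$.

Indeed, each remaining $P_i$ can independently be given either value without changing $z$ on $J$.

## Main Results

We start from a known upper bound; see de Colnet and Szeider (2026, Lemma 3.3).

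**Proposition 1.** *A Boolean function with a real tensor train of rank $r$ has a layered OBDD of width at most $2^r$ in the same order. Hence it has a DNNF of size $O(n2^r)$.*

*Proof.* At each position, the $0/1$ matrix indexed by prefixes and suffixes has rank at most $r$. Each row is determined by its entries in a column basis, so there are at most $2^r$ distinct rows. Use these as the nodes of the layer. ∎

Our main theorem shows that the exponent $r$ cannot be replaced by any smaller power of $r$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. For every sufficiently large $r$, there is a balanced function $f$ on $r^{O_\varepsilon(1)}$ variables that has a $\mathrm{TT}_<$ representation of rank at most $r$ and the following property. Put $k=r^{1-\varepsilon}$, and let $g$ be a DNNF of size at most $2^k$ over the variables of $f$.*

1. *If $g\models f$ or $g\models\neg f$, then $\Pr[g=1]\le 2^{-k}$.*
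2. *If $g$ is deterministic, then $\left|\Pr[g=f]-\tfrac12\right|\le2^{-k}$.*

*In particular, both $f$ and $\neg f$ need DNNFs of size greater than $2^k$.*

Thus no subset of DNNF is at least as succinct as $\mathrm{TT}_<$, and a tensor train of size $N$ can require DNNF size $2^{N^{\Omega(1)}}$. The separation of Onaka et al. is the case of $\mathrm{OBDD}_<$.

With more variables, we match the exponent of Proposition 1 up to a constant factor.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For every sufficiently large $r$, there is a function $f$ on at most $2^{r^\varepsilon}$ variables with a $\mathrm{TT}_<$ representation of rank at most $r$ such that every DNNF for $f$ or $\neg f$ has size $2^{\Omega_\varepsilon(r)}$.*

The last theorem matches the width $2^r$ itself up to a factor of eight. It allows rational entries and exponentially many variables, and it keeps the order fixed.

**Theorem 3.** *For every $r\ge3$, there is a Boolean function on $O(r^22^r)$ variables with a rational tensor train of rank at most $r$ such that every nondeterministic OBDD for it in the same order has width at least $2^{r-3}$.*

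## Proofs

### High-Level Ideas

We divide the variables into blocks and use Boolean functions that are affine in each block. If the blocks are independent, the expectation of such a function depends only on the means of the individual variables. To make the function constant, one must therefore fix the variables of a certificate. Correlations inside a block do not help.

We construct such functions whose certificates contain, per block, almost as many variables as the dimension of the matrices that compute them. We first achieve this at one input, and then at almost all inputs.

Finally, we replace each variable by a parity of new variables, which only doubles the dimension. Almost all models of a small DNNF then lie in sets on which the blocks are independent and have nearly full entropy. Such a set fixes too few variables to determine the function.

### Proof of Theorem 1

**Programs:** We use an intermediate representation that behaves well under composition.

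**Definition 1.** A *program* of length $T$ and width at most $w$ is a product
$$N_0D_1N_1\cdots D_TN_T.$$
The $N_t$ are constant ternary matrices, $N_0$ is a row, and $N_T$ is a column. Each $D_t$ is a diagonal matrix of dimension at most $w$, with diagonal entries of the form $1$, $z$, or $1-z$ for variables $z$. The variables of $D_t$ form the *block* $Z_t$, and different blocks must be disjoint.

Note that $|Z_t|\le w$. When we speak of the length, width, or blocks of a function, we refer to the program constructed for it.

Given programs $P_1,\dots,P_m$ of equal length, we obtain $\mathrm{diag}(P_1,\dots,P_m)$ by taking direct sums factor by factor. The first factor has at most one nonzero entry per column, and the last has at most one per row. Therefore:

> $(\dagger)$ If a ternary matrix stands before, after, or between such direct sums, multiplying it with the adjacent constant factors gives a ternary matrix.

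Write $F^+=z_0\oplus F$ for a new variable $z_0$. This function is balanced. Write $G\circ F$ for the function obtained by replacing each variable of $G$ with its own copy of $F$. Its blocks are indexed lexicographically by pairs $(t,t')$. Block $(t,t')$ is the union of the $t'$-th blocks of the copies that replace the variables in block $t$ of $G$.

**Lemma 1.** *The functions $\mathrm{AND}_T$ and $\mathrm{XOR}_T$, with one variable per block, have widths at most $1$ and $4$. If Boolean functions $F,G$ have lengths $T_F,T_G$ and widths $w_F,w_G$, then $F^+$ has length $T_F+1$ and width at most $w_F+1$. Moreover, $G\circ F$ has length $T_GT_F$ and width at most $2w_Gw_F$.*

*Proof.* AND is the product of its variables. For XOR, keep the current parity as a unit row vector of dimension two, and update it by
$$\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix}\mathrm{diag}(1-z,\,z,\,1-z,\,z)\begin{pmatrix}1&0\\0&1\\0&1\\1&0\end{pmatrix}.$$
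Adjacent constant factors multiply to $0/1$ matrices.

The constant $1$ has programs of width one and any length. Thus $(\dagger)$ applies to
$$1-F=(1,-1)\,\mathrm{diag}(1,F)\binom11,\qquad F^+=(1,1)\,\mathrm{diag}(1-z_0,z_0)\begin{pmatrix}0&1\\1&-1\end{pmatrix}\mathrm{diag}(1,F)\binom11,$$
and both have width at most $w_F+1$.

For $G\circ F$, replace each diagonal entry of the program for $G$ by a program for $1$, $F$, or $1-F$ on the appropriate copy, and apply $(\dagger)$. The width is at most $w_G(w_F+1)$. ∎

A distribution is *block-independent* if the assignments to the blocks are mutually independent.

**Lemma 2.** *Let $F$ be a Boolean function computed by a program, and let $\mu$ be block-independent. Let $\mu^*$ make all variables independent, with the same individual means as $\mu$. Then $\mathbb E_\mu F=\mathbb E_{\mu^*}F$. If $F$ is constant on the support of $\mu$, then the variables that are constant under $\mu$ form a certificate at every point of that support.*

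*Proof.* Both expectations equal $N_0\,\mathbb E[D_1]\,N_1\cdots\mathbb E[D_T]\,N_T$. If this number is $0$ or $1$, then $F$ is constant on the support of $\mu^*$. That support is the subcube that fixes exactly the variables constant under $\mu$. ∎

**Large certificates at one input:** Define
$$K(a,u,b,v)=a\oplus b\oplus\big((a\oplus u)\wedge(b\oplus v)\big).$$
On Boolean inputs we have the real identity
$$K=a+b-ab-av-ub+uv=(1,a,u)\begin{pmatrix}0&1&0\\1&-1&-1\\0&-1&1\end{pmatrix}\begin{pmatrix}1\\b\\v\end{pmatrix}.\tag{1}$$
Indeed, for $(b,v)=(0,0),(0,1),(1,0),(1,1)$, both sides equal $a,\ u,\ 1-u,\ 1-a$, respectively.

Let $h_0$ be a single variable. For $p\ge1$, define $h_p$ on $2^p$ blocks as follows. Place a copy $a$ of $h_{p-1}$ on the first half of the blocks and another copy $b$ on the second half. Add one new variable to every block. Let $u$ and $v$ be the parities of the new variables in the first and second halves. Set $h_p=K(a,u,b,v)$.

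Let $H_{p,j}$ be the $j$-fold composition of $h_p$ with itself.

**Lemma 3.** *For $p,j\ge1$, the function $H_{p,j}$ has length $2^{pj}$ and width at most $(12p)^j$. It satisfies $H_{p,j}(\mathbf0)=0$ and*
$$C(H_{p,j},\mathbf0)\ge(p/2)^j\,2^{pj}.$$

*Proof.* Use $\mathrm{diag}(1,a,u)$ on the first half and $\mathrm{diag}(1,b,v)$ on the second, joined by the matrix in (1). By $(\dagger)$ and Lemma 1, each step adds at most $5$ to the width. Hence $h_p$ has width at most $5p+1\le6p$, and Lemma 1 gives the stated length and width.

We have $K(0,0,0,0)=0$, so $h_p(\mathbf0)=0$. Also,
$$K(1,0,0,0)=K(0,0,1,0)=K(0,1,0,1)=1.$$
By $(\star)$, a certificate for $h_p$ at $\mathbf 0$ contains certificates for $a$, for $b$, and for at least one of $u,v$. A certificate for a parity contains all its variables. Therefore
$$C(h_p,\mathbf0)\ge2C(h_{p-1},\mathbf0)+2^{p-1},$$
which gives $C(h_p,\mathbf0)\ge(1+p/2)2^p$. Applying $(\star)$ to each composition gives $C(H_{p,j},\mathbf0)\ge C(h_p,\mathbf0)^j$. ∎

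**Large certificates at most inputs:** We next construct a function of constant size to iterate.

**Lemma 4.** *For every $\delta\in(0,1)$, there are a balanced function $G$, with a program of length $T_G$ and width at most $w_G$, and a number $\kappa$ such that*
$$\kappa/4\ge(16w_G)^{1-\delta}\qquad\text{and}\qquad\Pr_y\big[C(G,y)\ge\kappa T_G\big]\ge31/32.$$

*Proof.* The function $H_{p,p}$ has $m=((p+1)2^p)^p$ variables. Put $d=\lceil\log(32m)\rceil=O(p^2)$ and
$$G=(H_{p,p}\circ\mathrm{AND}_d)^+.$$
We may take $w_G=3(12p)^p$, and $T_G\le2d\,2^{p^2}$.

With probability at least $1-m2^{-d}\ge31/32$, all copies of $\mathrm{AND}_d$ equal zero. At such an input, $(\star)$ and Lemma 3 give
$$C(G,y)\ge(p/2)^p2^{p^2}\ge\kappa T_G,\qquad\text{where }\kappa=\frac{(p/2)^p}{2d}.$$
Both $\log(\kappa/4)$ and $\log(16w_G)$ equal $p\log p+O(p)$, so any sufficiently large $p$ works. ∎

Fix $G$ from Lemma 4 with $\delta=\varepsilon/2$, and let $\nu\ge2$ be its number of variables. Call $y$ *hard* if $C(G,y)\ge\kappa T_G$. Put
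$$W=16w_G,\qquad\lambda=\kappa/4,\qquad\theta=2^{-\nu-2}\le1/16.$$
A random bit is *pinned* if one of its two values has probability less than $\theta$. In particular, a constant bit is pinned. Choose a positive multiple $M$ of $4$ such that
$$(1-2\theta^\nu)^{M/4}\le\tfrac12,\qquad\nu\,2^{-M/2}\le\tfrac1{16}.\tag{2}$$
All these constants depend only on $\varepsilon$.

Given positive multiples $M_1,M_2,\dots$ of $M$, let $F_0$ be a single variable and define
$$F_i=\mathrm{XOR}_{M_i}\circ(G\circ F_{i-1}).$$
Each $F_i$ is balanced. By Lemma 1, it has width at most $W^i$ and length $T_i=M_iT_GT_{i-1}$, where $T_0=1$.

The next lemma gives a nonnegative function $\psi_i$ that detects the exceptional inputs and distributions on which $F_i$ may be easy.

**Lemma 5.** *There are nonnegative functions $\psi_i$ of the variables of $F_i$ such that the following hold for every $i\ge1$.*

- *(a) Under the uniform distribution, $\mathbb E\psi_i\le2^{-M_i/2}$.*
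- *(b) If $\psi_i(z)<1$, then $C(F_i,z)\ge\lambda^iT_i$.*
- *(c) Suppose $\mu$ is block-independent, $\mathbb E_\mu\psi_i<1$, and fewer than $\lambda^iT_i$ variables are pinned under $\mu$. Then $|\mathbb E_\mu(-1)^{F_i}|\le2^{-M_i/M}$. In particular, $F_i$ is not pinned.*

*Proof.* Set $\psi_0=0$. For $i=0$, both (b) and the final conclusion of (c) hold trivially. We proceed by induction. Write
$$F_i=\bigoplus_{c=1}^{M_i}G(y^c),\qquad y^c=\big(F_{i-1}(z^{c,1}),\dots,F_{i-1}(z^{c,\nu})\big),$$
and define
$$\varphi_c=2\cdot\mathbf1[y^c\text{ is not hard}]+\sum_{e=1}^{\nu}\psi_{i-1}(z^{c,e}),\qquad\psi_i=\sum_{\substack{I\subseteq\{1,\dots,M_i\}\\|I|=M_i/2}}\ \prod_{c\in I}\varphi_c.$$
Different indices $c$ use disjoint sets of blocks. Hence the $\varphi_c$ are independent under every block-independent distribution, and so are the $y^c$.

(a) Since $F_{i-1}$ is balanced, $y^c$ is uniform. Lemma 4, induction, and (2) give $\mathbb E\varphi_c\le1/16+1/16$. Thus $\mathbb E\psi_i\le2^{M_i}8^{-M_i/2}=2^{-M_i/2}$.

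(b) More than $M_i/2$ indices $c$ satisfy $\varphi_c(z)<1$. For each of them, $y^c$ is hard and $\psi_{i-1}(z^{c,e})<1$ for all $e$. By $(\star)$, a certificate for $F_i$ contains a certificate for $G(y^c)$, and hence certificates for at least $\kappa T_G$ of its copies of $F_{i-1}$. By induction, its total size is at least
$$(M_i/2)\,\kappa T_G\,\lambda^{i-1}T_{i-1}\ge\lambda^iT_i.$$

(c) By independence, fewer than $M_i/2$ indices satisfy $\mathbb E_\mu\varphi_c\ge1$. By the bound on pinned variables, fewer than $M_i/4$ summands contain $\kappa T_G\lambda^{i-1}T_{i-1}$ or more pinned variables. So at least $M_i/4$ indices have neither property. Fix such an index $c$.

The marginal of $\mu$ on each $z^{c,e}$ is block-independent and gives $\psi_{i-1}$ mean less than $1$. By induction, if the coordinate $y^c_e$ is pinned, then $z^{c,e}$ contains at least $\lambda^{i-1}T_{i-1}$ pinned variables. Therefore the set $J$ of pinned coordinates of $y^c$ has size less than $\kappa T_G$.

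Since $\mathbb E_\mu\varphi_c<1$, the vector $y^c$ is hard with probability greater than $1/2$. Some hard $y$ thus has probability greater than $2^{-\nu-1}>\theta$. The set $J$ is too small to be a certificate at $y$. Hence some $y'$ agrees with $y$ on $J$ and has $G(y')\ne G(y)$.

Each coordinate $y^c_e$ takes the value $y_e$ with probability at least $\theta$. It also takes the value $y'_e$ with probability at least $\theta$, because either $y'_e=y_e$ or the coordinate is not pinned. If we make the coordinates independent while keeping their means, then $y$ and $y'$ each have probability at least $\theta^\nu$. The distribution of $y^c$ is block-independent for the blocks of $G$, so Lemma 2 gives
$$|\mathbb E_\mu(-1)^{G(y^c)}|\le1-2\theta^\nu.$$
Multiplying over the independent summands and using (2), we obtain
$$|\mathbb E_\mu(-1)^{F_i}|\le(1-2\theta^\nu)^{M_i/4}\le2^{-M_i/M}\le\tfrac12.$$
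Both values of $F_i$ therefore have probability at least $1/4$. ∎

**From programs to tensor trains:** Let $F$ be any Boolean function with a program of length $T\ge2$ and width at most $w$. Put $\beta=1/(32T^2)$.

We use the small-bias construction of Alon et al. (1992). Take a finite field of characteristic two with size in $[w/\beta,\,2w/\beta)$. Form a $w\times q$ matrix over $\mathbb F_2$ with one column for each pair $(\alpha,\xi)$ of field elements, whose $i$-th entry is $\mathrm{Tr}(\alpha^{i-1}\xi)$. Thus $2T<q=O(w^2T^4)$.

A nonzero linear combination of rows has the form $\mathrm{Tr}(P(\alpha)\xi)$, where $P\ne0$ has degree less than $w$. The mean of $(-1)^{\mathrm{Tr}(P(\alpha)\xi)}$ is $\Pr_\alpha[P(\alpha)=0]\in[0,\beta]$. Let $L_t$ consist of the first $|Z_t|$ rows. Expanding the indicator of a subspace in characters shows that a subspace of codimension $e$ contains at most a $2^{-e}+\beta$ fraction of the columns of $L_t$. Consequently:

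- **(L1)** Any $3q/4$ or more columns of $L_t$ have rank $|Z_t|$.
- **(L2)** Any $2\beta q$ or more columns of $L_t$ have rank at least $|Z_t|-\log(1/\beta)$.

Introduce consecutive *windows* $X_1,\dots,X_T$ of $q$ new variables each. For an assignment $x=(x^1,\dots,x^T)$ to the windows, define
$$Lx=(L_1x^1,\dots,L_Tx^T),\qquad\widehat F(x)=F(Lx).$$
By (L1), $Lx$ is uniform when $x$ is uniform.

**Lemma 6.** *The function $\widehat F$ has $O(w^2T^5)$ variables and a $\mathrm{TT}_<$ representation of rank at most $2w$.*

*Proof.* After the substitution, each diagonal entry of $D_t$ is a possibly empty parity of variables in $X_t$, or its negation. It can be written as a unit row, followed by one $2\times2$ permutation matrix per variable of $X_t$, followed by a unit column. The permutation is the swap if the variable occurs in the parity and equals $1$. Otherwise it is the identity.

Take the direct sum over the diagonal entries of $D_t$. By the argument for $(\dagger)$, the constant matrices between windows and at the two ends are ternary. Absorb each into an adjacent permutation matrix. This only permutes its rows or columns, so all matrices remain ternary. ∎

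**Decomposing the models of a DNNF:** The following lemma is the only step in the proof of Theorem 1 that looks inside a DNNF.

**Lemma 7.** *Let $g$ be a normal DNNF with $s$ gates over the variables of $\widehat F$, and let $0<\eta<1$. Put*
$$\Delta=2\log(64s^2T^3/\eta).$$
*There is a family of nonempty sets of models of $g$, called cells, with the following properties.*

- *(a) For every $z$, the models of $g$ outside all cells occupy at most an $\eta$ fraction of $\{x:Lx=z\}$.*
- *(b) If $x$ is uniform on a cell, then $Lx$ is block-independent and has at most $\Delta T$ pinned variables.*
- *(c) If $g$ is deterministic, then the cells are pairwise disjoint.*

*Proof.* *Cutting proof trees.* Put $B=q/(2T)>1$. The *level* of a gate $u$ is $\lfloor|\mathrm{var}(u)|/B\rfloor$. Literals have level $0$, and the root has level $2T^2$. An $\wedge$-gate is *critical* if both its children have smaller level than it does. In a proof tree, delete the edges from critical gates to their children, and call the resulting components *pieces*.

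A noncritical gate of positive level has a child of the same level in the proof tree. Its other child in the tree, if any, mentions fewer than $B$ variables and so has level $0$. No critical gate lies at or below a gate of level $0$. A piece with top gate $u$ therefore has one of two forms.

- If $u$ has level $0$, the piece has no critical gate, and its literals mention $\mathrm{var}(u)$. Its *type* is $(u,\varnothing)$.
- Otherwise, the piece has exactly one critical gate $v$, which has the same level as $u$. Its literals mention $\mathrm{var}(u)\setminus\mathrm{var}(v)$. Its *type* is $(u,v)$.

In both cases the type $\tau$ determines the variable set $V_\tau$ of the piece, and $|V_\tau|<B$. There are at most $2s^2$ types.

A subtree of a proof tree whose root has level $l\ge1$ contains at most $2l-1$ critical gates. We prove this by induction on the subtree. For a noncritical root, pass to its child of level $l$. For a critical root, the children have levels $l_1,l_2<l$ with $l_1+l_2\le l$. If two, one, or none of these levels are positive, the count is at most $2l-1$, $2l-2$, or $1$, respectively. It follows that a proof tree has fewer than $8T^2$ pieces.

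Let $A_\tau\subseteq\{0,1\}^{V_\tau}$ be the set of assignments spelled by pieces of type $\tau$, over all proof trees. The *skeleton* of a proof tree is the set of types of its pieces. Replacing a piece by another of the same type gives a proof tree with the same skeleton. Hence, for every skeleton $\Sigma$ that occurs, the models having a proof tree with that skeleton form exactly the product
$$R_\Sigma=\prod_{\tau\in\Sigma}A_\tau.$$
These products cover the models of $g$. They are disjoint if $g$ is deterministic.

*Assigning a piece to each window.* Fix $\Sigma$ and $t$. The types $\tau\in\Sigma$ with $|V_\tau\cap X_t|<2\beta q$ together hold fewer than $8T^2\cdot2\beta q=q/2$ variables of $X_t$. Every type holds fewer than $q/(2T)$ variables. Hence at least $T$ types satisfy $|V_\tau\cap X_t|\ge2\beta q$. We can therefore greedily choose distinct types $\tau_1,\dots,\tau_T\in\Sigma$ such that
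$$U_t=V_{\tau_t}\cap X_t\quad\text{has size at least }2\beta q\text{ for every }t.$$

Partition $R_\Sigma$ according to the values of all variables outside $U_1\cup\dots\cup U_T$. Since the $\tau_t$ are distinct, each class is a fixed assignment times a product $Y_1\times\dots\times Y_T$. Here $Y_t\subseteq\{0,1\}^{U_t}$ is the slice of $A_{\tau_t}$ obtained by fixing its variables outside $X_t$.

Put $\rho=\eta/(2s^2T)$. The *cells* are the classes with $|Y_t|\ge\rho\,2^{|U_t|}$ for every $t$. Property (c) follows.

*Proof of (a).* For a type $\tau$ and an index $t$, consider the event that $x|_{V_\tau}$ belongs to $A_\tau$ and that its slice along $V_\tau\cap X_t$ has density less than $\rho$. If $x|_{V_\tau}$ is uniform, this event has probability at most $\rho$, as one sees by conditioning on $V_\tau\setminus X_t$. Every model outside all cells satisfies one of these at most $2s^2T$ events.

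Since $|V_\tau|<q/4$, (L1) shows that all assignments to $V_\tau$ have equally many extensions with $Lx=z$. Thus $x|_{V_\tau}$ is uniform even when conditioned on $Lx=z$. A union bound proves (a).

*Proof of (b).* On a cell the windows are independent, so $Lx$ is block-independent. Let $e_t$ be the rank of the columns of $L_t$ indexed by $U_t$. Each value of $L_tx^t$ has at most $2^{|U_t|-e_t}$ preimages in $Y_t$. By (L2), the entropy of $L_tx^t$ is at least
$$e_t-\log(1/\rho)\ \ge\ |Z_t|-\log\frac1{\beta\rho}\ =\ |Z_t|-\Delta/2.$$
A pinned bit has entropy less than $1/2$, because $\theta\le1/16$. Every other bit has entropy at most $1$. By subadditivity, each block contains at most $\Delta$ pinned variables. ∎

**Completing the proof:** Let $\ell$ be the largest integer with $2W^\ell\le r$. Choose $M_1=\dots=M_{\ell-1}=M$ and $M_\ell=Mr$. Set
$$F=F_\ell,\qquad T=T_\ell,\qquad\psi=\psi_\ell,\qquad f=\widehat F.$$
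Then $f$ is balanced and $T=r(MT_G)^\ell=r^{O_\varepsilon(1)}$. By Lemma 6, $f$ has $n=r^{O_\varepsilon(1)}$ variables and a $\mathrm{TT}_<$ representation of rank at most $r$. Lemmas 4 and 5(a) give
$$\lambda^\ell\ge\left(\frac r{2W}\right)^{1-\varepsilon/2},\qquad\mathbb E\,\psi(Lx)\le2^{-r}.$$

Let $g$ be a DNNF of size at most $2^k$. Both claims are trivial if $g$ is unsatisfiable. Otherwise, make it normal, with $s=O(n2^k)$ gates, and apply Lemma 7 with $\eta=2^{-k-1}$. For large $r$,
$$\Delta=O_\varepsilon(k+\log r)<\lambda^\ell.$$
So every cell has fewer than $\lambda^\ell T$ pinned variables. By Lemma 7(a), the models outside all cells have total probability at most $\eta$.

For claim 1, suppose $g\models f$ or $g\models\neg f$. Then $f$ is constant on each cell. By Lemma 2, every $x$ in a cell has $C(F,Lx)<\lambda^\ell T$, and Lemma 5(b) gives $\psi(Lx)\ge1$. By Markov's inequality,
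$$\Pr[g=1]\le\eta+2^{-r}\le2^{-k}.$$

For claim 2, every cell $Q$ satisfies
$$\big|\mathbb E_{x\in Q}(-1)^{f(x)}\big|\le2^{-r}+\mathbb E_{x\in Q}\,\psi(Lx).$$
This is trivial if the last expectation is at least $1$, and otherwise it is Lemma 5(c). The cells are disjoint when $g$ is deterministic. Summing with weights $\Pr[Q]$ gives
$$\big|\mathbb E[g\cdot(-1)^f]\big|\le\eta+2^{-r}+2^{-r}\le2^{-k}.\tag{3}$$
Since $f$ is balanced, $\Pr[g=f]=\frac12-\mathbb E[g\cdot(-1)^f]$. This proves Theorem 1. ∎

### Proof of Theorem 2

Fix an integer $j>1/\varepsilon$, so $j\ge2$. Let $p$ be the largest integer with $4(12p)^j\le r$. Then $p=\Theta_\varepsilon(r^{1/j})$. Take $F=H_{p,j}^+$, of length $T=2^{pj}+1$, and put $f=\widehat F$. By Lemmas 1, 3, and 6, $f$ has a $\mathrm{TT}_<$ representation of rank at most $r$. It has $n=2^{O_\varepsilon(r^{1/j})}$ variables, which is at most $2^{r^\varepsilon}$ for large $r$.

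Let $g$ be a normal DNNF with $s$ gates for $f$ or $\neg f$. Define an input $z$ of $F$ by setting all variables of $H_{p,j}$ to zero. Choose the extra variable so that every $x$ with $Lx=z$ is a model of $g$.

Apply Lemma 7 with $\eta=1/2$. By part (a), some cell contains an $x$ with $Lx=z$. Since $f$ is constant on that cell, part (b) and Lemma 2 give $C(F,z)\le\Delta T$. On the other hand, $(\star)$ and Lemma 3 give $C(F,z)\ge(p/2)^jT/2$. Therefore
$$4\log s+6\log T+14=\Delta\ge\tfrac12(p/2)^j=\Omega_\varepsilon(r).$$
Normalization costs a factor $O(n)$, and both $\log n$ and $\log T$ are $o(r)$. The theorem follows. ∎

### Proof of Theorem 3

Put $p=r-2$. The function $h_p$ has $2^p$ blocks of $p+1$ variables. Replace each block by the bitwise XOR of $p$ consecutive *segments*, each consisting of $p+1$ new variables. Call the result $f$, and call these $p$ segments a window. There are $p(p+1)2^p$ variables.

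**Rank:** Write $\tilde a=(-1)^a$. Equation (1) is equivalent to
$$(-1)^K=\frac12\,(\tilde a,\tilde u)\begin{pmatrix}1&1\\1&-1\end{pmatrix}\begin{pmatrix}\tilde b\\\tilde v\end{pmatrix}.$$
The sign of a parity is a product of signs. By induction, $(-1)^{h_p}$ is therefore a product of constant rational matrices and one diagonal matrix per block, whose diagonal lists the $p+1$ signs of that block.

After the substitution, each diagonal matrix factors into one diagonal matrix per new variable. So $(-1)^f$ has a tensor train of rank at most $p+1$, and $f=(1-(-1)^f)/2$ has one of rank at most $p+2=r$. The displayed identity also shows, by induction and independence of the two halves, that $h_p$ is balanced. Hence $f$ is balanced.

**Certificates:** Every certificate for $K$, at any input, contains at least three arguments. To see this, write
$$K=a+b+ab+av+ub+uv\quad\text{over }\mathbb F_2.$$
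If one of $a,u$ and one of $b,v$ are free, a quadratic term remains. If $a,u$ are free and $b,v$ are fixed, the coefficients of $a$ and $u$ differ, so one of them is nonzero. The remaining case is symmetric.

By $(\star)$, every certificate for $h_p$ thus contains certificates for both $a,u$ or for both $b,v$. On that half it contains all the new variables and a certificate for $h_{p-1}$. By induction, it contains an entire block.

**Width:** Consider a nondeterministic OBDD of width $\omega$ for $f$, and an accepting path for a model $x$. Fix the nodes of this path at all segment boundaries. For each segment, take the set of assignments that lead between its two boundary nodes. The product of these sets consists of models, and its uniform distribution induces a block-independent distribution on the inputs of $h_p$.

By Lemma 2 and the preceding paragraph, some block is constant under this distribution. An XOR of independent vectors is constant only if each vector is constant. Thus all $p$ segment sets in the corresponding window are singletons, and the $p+1$ boundary nodes determine $x$ on that window.

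For each window, at most $\omega^{p+1}$ of its $2^{p(p+1)}$ assignments arise in this way. A union bound over the windows gives
$$\tfrac12=\Pr[f=1]\le2^p\,\omega^{p+1}\,2^{-p(p+1)}.$$
Hence $\omega\ge2^{p-1}=2^{r-3}$. ∎

## Discussion

No single cut of the train explains these bounds. A $0/1$ matrix of rank $r$ has deterministic communication complexity $O(\sqrt r\log r)$ (Lovett 2016). Every prefix–suffix matrix of our functions therefore has a partition into $2^{O(\sqrt r\log r)}$ monochromatic rectangles. For $\varepsilon<1/2$, Theorem 1 exceeds this number. Its proof uses all windows together.

The functions in Theorem 1 also cannot be obtained by negating a small d-DNNF, or by a short inclusion–exclusion formula over small d-DNNFs. Suppose $f=\sum_i c_ig_i$, where the $c_i$ are real and the $g_i$ are d-DNNFs of size at most $2^k$. Since $|\mathbb E[f\cdot(-1)^f]|=1/2$, inequality (3) forces $\sum_i|c_i|\ge2^{k-1}$.

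Three limitations remain. First, the degree of the polynomial in Theorem 1 grows rapidly as $\varepsilon$ decreases, and we do not know whether polynomially many variables suffice for a $2^{\Omega(r)}$ DNNF lower bound. Second, our bound for two-sided error requires determinism. Third, we prove nothing about deterministic decomposable circuits with internal negation gates.

## Conclusion

The exponential advantage of tensor trains over OBDDs persists against all of DNNF. For polynomial-size tensor trains of rank $r$, compilation can require size $2^{r^{1-\varepsilon}}$ for any fixed $\varepsilon\in(0,1)$, while size $O(n2^r)$ always suffices. The lower bound holds for a function and its negation at once. It also holds for one-sided approximation by DNNF and for two-sided approximation by d-DNNF.

## References

- Aaronson, S.; and Ambainis, A. 2015. Forrelation: A Problem that Optimally Separates Quantum from Classical Computing. *STOC*.
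- Alon, N.; Goldreich, O.; Håstad, J.; and Peralta, R. 1992. Simple Constructions of Almost $k$-wise Independent Random Variables. *Random Structures & Algorithms* 3(3).
- Ambainis, A. 2006. Polynomial Degree vs. Quantum Query Complexity. *JCSS* 72(2).
- Arenas, M.; Broadrick, O.; Liew, V.; and Van den Broeck, G. 2026. d-DNNF is Not Polynomially Closed Under Negation. arXiv:2612.32138.
- Bova, S. 2016. SDDs Are Exponentially More Succinct than OBDDs. *AAAI*.
- Bova, S.; Capelli, F.; Mengel, S.; and Slivovsky, F. 2016. Knowledge Compilation Meets Communication Complexity. *IJCAI*.
- Darwiche, A.; and Marquis, P. 2002. A Knowledge Compilation Map. *JAIR* 17.
- de Colnet, A.; and Mengel, S. 2020. Lower Bounds for Approximate Knowledge Compilation. *IJCAI*. arXiv:2011.13721.
- de Colnet, A.; and Szeider, S. 2026. Factor Rank: A Canonical Algebraic Generalization of Tree Decision Diagrams. arXiv:2611.10842.
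- Gazit, H.; Miller, G. L.; and Teng, S.-H. 1988. Optimal Tree Contraction in the EREW Model. In *Concurrent Computations*.
- Glasser, I.; Sweke, R.; Pancotti, N.; Eisert, J.; and Cirac, J. I. 2019. Expressive Power of Tensor-Network Factorizations for Probabilistic Modeling. *NeurIPS*. arXiv:1907.03741.
- Göös, M.; Kiefer, S.; and Yuan, W. 2022. Lower Bounds for Unambiguous Automata via Communication Complexity. *ICALP*. arXiv:2109.09155.
- Kiefer, S.; and Widdershoven, C. 2021. Image-Binary Automata. arXiv:2109.01049.
- Lovett, S. 2016. Communication is Bounded by Root of Rank. *JACM* 63(1).
- Onaka, R.; Nakamura, K.; Nishino, M.; and Yasuda, N. 2025. Tensor Decomposition Meets Knowledge Compilation: A Study Comparing Tensor Trains with OBDDs. *AAAI*. arXiv:2502.03702.
- Vinall-Smeeth, H. 2024. Structured d-DNNF Is Not Closed Under Negation. *IJCAI*.
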